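# Arrowhead completeness under deterministic relations

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint-based causal discovery can draw false conclusions when some variables are exact functions of others. We give inference rules that remain sound in this situation and find *all* invariant arrowheads. Latent confounders and selection bias are allowed, and the functions may be invertible or not. If determinism may involve hidden variables, two rules find every identifiable absence of a causal relation, and no presence of one is identifiable. If determinism is confined to the observed variables, a third rule becomes sound. The three rules are then complete for each assignment of direction to the functional relations, and we show how to decide which assignments are possible. This gives arrowhead completeness for D-separation, and for generic linear Gaussian systems with exact relations among observed variables.

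## 1 Introduction

Data sets routinely contain totals, ratios, thresholded scores, and the same quantity in two units. Such variables create independencies that the causal graph does not imply. The FCI algorithm [3] and its completeness theory [4, 5] then no longer apply. Deleting the offending variables is not a solution, since they may have effects of their own and may carry the only evidence of a causal direction.

Claassen and Heskes [1] showed that all invariant arrowheads follow from two rules about minimal conditional independencies. They too exclude deterministic relations. Their rules, however, do not depend on the detailed structure of the graph. This suggests that rules of the same kind could work even when no ancestral graph represents the data.

We show that they can, provided that conditioning sets are closed under functional dependence. The answer depends on where determinism is allowed.

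- If it may occur anywhere, two rules are sound and complete (Theorem 1). Some of the arrowheads that FCI finds cease to be identifiable.
- If it occurs only among observed variables, three rules are sound and complete (Theorem 2). Determinism can then reveal causal relations that would otherwise stay hidden.

In both cases, for each variable that has an invariant arrowhead, a single graph makes it a cause of everything that the rules do not exclude. The proofs do not use the completeness of FCI.

Section 2 fixes terminology and assumptions, and Section 3 discusses earlier work. Section 4 derives the rules. Sections 5 and 6 prove the two theorems. Section 7 treats functions of unknown direction, D-separation, and linear systems.

## 2 Graphical model preliminaries

### 2.1 Terminology

A causal DAG $G$ has observed nodes $V$, latent nodes $L$, and childless selection nodes $S$. Lower-case letters denote nodes. We write $x\Rightarrow y$ if there is a directed path from $x$ to $y$, and $x\Rightarrow H$ if there is one to some member of the set $H$. The parents of $v$ are $Pa(v)$. The ancestors $An(H)$ include $H$ itself.

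A walk is *open* given $C$ if it visits $C$ at its colliders and nowhere else. Two nodes outside $C$ are d-connected given $C$ iff an open walk joins them. The same holds if colliders are only required to lie in $An(C)$.

A set $A\subseteq V$ is *ancestral* if $An(A\cup S)\cap V=A$. For such $A$, let $G^A$ be the undirected graph on $A$ in which two nodes are adjacent if the moral graph of $An(A\cup S)$ joins them by a path whose interior nodes are all latent. We use three standard results.

**Moralization [7].** If $Z\subseteq A$ separates $x$ from $y$ in $G^A$, then $Z\cup S$ d-separates them. If $Z\cup S$ d-separates $x$ and $y$, it still does so after $Z$ is intersected with $An(\{x,y\}\cup S)$.

**Projection [6].** The maximal ancestral graph (MAG) of $G$ joins $x,y\in V$ iff no set $Z\cup S$ with $Z\subseteq V\setminus\{x,y\}$ d-separates them. The mark at $x$ is a tail iff $x\in An(\{y\}\cup S)$. A nonadjacent pair is d-separated by $S$ together with the other observed nodes of $An(\{x,y\}\cup S)$. Replacing each bidirected edge by a latent common parent, and each undirected edge by a selected common child, gives a DAG with the same observed d-separations given selection.

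**Covered edges [8].** If $Pa(v)=Pa(u)\cup\{u\}$, reversing $u\to v$ gives a DAG with the same d-separations.

### 2.2 Assumptions

A *system* is a causal DAG with a distribution that is Markov to it. We observe $V$ at a fixed value of $S$, in the large sample limit. All independence statements refer to this selected population. No node of $V\cup L$ is constant. Some of these nodes are *derived*, meaning that they are functions of their parents.

For $Z\subseteq V$, let $\det(Z)$ be the set of nodes in $V\cup L$ that are almost surely functions of $Z$, and let $\mathrm{cl}(Z)=\det(Z)\cap V$. The set $Z$ is *closed* if $\mathrm{cl}(Z)=Z$. The *independence model* lists all true statements $x\perp y\mid Z$ over $V$. It includes the functional dependencies, since $x\in\mathrm{cl}(Z)$ iff $x\perp x\mid Z$.

We replace faithfulness by two conditions, for every $Z\subseteq V$.

**(F1)** If $x,y\in V\setminus\mathrm{cl}(Z)$ and $x\perp y\mid Z$, then $\det(Z)\cup S$ d-separates $x$ and $y$.

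**(F2)** Every $v\in\det(Z)\setminus Z$ either (a) is derived and has all its parents in $\det(Z)$, or (b) has a directed path into $Z$ on which all nodes after $v$ are derived.

Condition (F1) is faithfulness once everything that $Z$ reveals has been taken into account. Its converse follows from the Markov property. Condition (F2) says that exact knowledge comes only from evaluating or inverting deterministic mechanisms. In particular, selection creates no exact constraints. Both conditions hold for almost all linear Gaussian systems in which any chosen nodes of $V\cup L$ are noise-free (Lemma 10).

By (F1), two sets are independent given $Z$ as soon as all pairs of their members are. We call this *composition*.

An *invariant arrowhead* is a statement $w\not\Rightarrow\{x\}\cup S$ that holds throughout a class of explanations of the independence model. We do not require $w$ and $x$ to be adjacent.

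Determinism is *observed* if all derived nodes and their parents lie in $V$. Then $\det=\mathrm{cl}$ by (F2), and explanations can be described graphically.

**Definition 1.** A *derivation* is a DAG $\delta$ on $V$ with parent sets $P_v$, whose non-root nodes are called derived, such that $v\in\mathrm{cl}(P_v)$ for derived $v$ and (F2) holds for $\delta$ and $\mathrm{cl}$. A *model* of $\delta$ is a causal DAG such that:

1. $P_v\subseteq Pa(v)\subseteq\mathrm{cl}(P_v)$ for every derived $v$;
2. for closed $Z$ and distinct $x,y\in V\setminus Z$, we have $x\perp y\mid Z$ iff $Z\cup S$ d-separates them.

The graph of a system with observed determinism is a model of the derivation formed by its edges into derived nodes.

## 3 Learning causal models under determinism

**Example 1.** Let $a\to x\leftarrow b$ and $x\to y$, and let $x'$ be a child of $x$ that is an invertible function of it. Conditioning on $x'$ destroys $a\perp b$, so the first rule of [1] gives $x'\not\Rightarrow a$. The independence $a\perp x\mid x'$ is minimal, so the second rule gives $x\not\Rightarrow x'$. This is false. Moreover, each of $x,x'$ separates the other from $y$, so an exhaustive search for separating sets leaves $y$ without neighbours.

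Geiger, Verma and Pearl [9] introduced D-separation to read independencies from a graph with deterministic nodes; see also [3, §3.8]. Learning methods that accommodate determinism include [10–13], all for systems without latent confounders. Yang et al. [14] allow confounding in linear systems whose sources can be separated. Chen and Darwiche [15] identify causal effects when the graph is given. To our knowledge, no earlier method based on independencies is known to be arrowhead complete under determinism and confounding, with or without selection.

Our rules have antecedents in the faithful case. Rule 1 is a variant of the first rule of [1]. Rule 2, without its closure condition, appears in [16, 17]. Lemma 4 extends an observation of [1, 20], and its use as a logical clause follows [2]. The proofs also draw on independent products of distributions [21], elimination of sinks [19], edge reversal [8, 22], and the study of faithfulness through orders [18].

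## 4 Causal relations from closed conditioning sets

**Definition 2.** A node $w$ *bridges* the independence $x\perp y\mid Z$ if $w\not\perp x\mid Z$ and $w\not\perp y\mid Z$.

In that case $w,x,y$ are distinct and lie outside $\mathrm{cl}(Z)$. Without determinism, bridging is the same as destroying the independence by conditioning [1, Lemmas 7 and 8]. With determinism the two differ, since conditioning on $w$ may reveal nodes that block the path again.

**Lemma 1.** If $w$ bridges an independence, then $w\not\Rightarrow S$, and every observed descendant of $w$ bridges it too.

*Proof.* Let the independence be $x\perp y\mid Z$ and put $C=\det(Z)\cup S$. There are open walks from $x$ and from $y$ to $w$. By (F1), their concatenation does not d-connect $x$ and $y$. Hence both walks point into $w$, and $w\notin An(C)$.

Every directed path out of $w$ therefore avoids $C$ and extends both walks to open walks. Its endpoint cannot be $x$ or $y$. If the endpoint is observed, (F1) makes it dependent on both. □

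**Lemma 2.** If $w\perp x\mid Z$, $w\notin\mathrm{cl}(Z)$ and $w\not\Rightarrow Z$, then $w\not\Rightarrow x$.

*Proof.* A directed path from $w$ to $x$ must meet $\det(Z)$, by (F1). Its first node in $\det(Z)$ has a parent outside $\det(Z)$. By (F2) that node is an ancestor of $Z$, and then so is $w$. □

These lemmas also hold in every model of a derivation, with the same proofs. They give two rules.

> **Rule 1.** If $w$ bridges an independence, infer $w\not\Rightarrow S$, and infer $w\not\Rightarrow x$ for every $x$ that does not bridge it.
>
> **Rule 2.** From $w\perp x\mid Z$, $w\notin\mathrm{cl}(Z)$ and $w\not\Rightarrow Z$, infer $w\not\Rightarrow x$.

Rule 2 includes the case $x\in\mathrm{cl}(Z)$.

Write $u\preceq v$ if $v$ bridges every independence that $u$ bridges. This is a preorder, and we call its equivalence classes *blocks*. If selection is allowed, let $V_0$ be the set of nodes that bridge nothing. If selection is known to be absent, let $V_0=\varnothing$. In either case $V_0$ contains all observed ancestors of $S$.

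For the rest of this section, fix a derivation $\delta$.

**Lemma 3.** In a model of $\delta$, if $Z\cup S$ d-separates $x$ and $y$, then $x\perp y\mid Z$, even if $Z$ is not closed.

*Proof.* Otherwise $x,y\notin\mathrm{cl}(Z)$, and they are joined by a walk that is open given $\mathrm{cl}(Z)\cup S$. Each collider on it has a parent outside $\mathrm{cl}(Z)$. By (F2), each collider therefore lies in $An(Z\cup S)$. So the walk d-connects $x$ and $y$ given $Z\cup S$. □

Call $x,y$ *separable* if they are independent given some closed set that contains neither. For each separable pair, choose one inclusion-minimal such set $Z_{xy}$. The *base* of a closed set $Z$ consists of those $z\in Z$ that are not derived or have $P_z\not\subseteq Z$.

**Lemma 4.** In a model of $\delta$, the base of $Z_{xy}$ is contained in $An(\{x,y\}\cup S)$.

*Proof.* Let $T=Z_{xy}\cap An(\{x,y\}\cup S)$. Moralization and Lemma 3 give $x\perp y\mid T$. By minimality, $\mathrm{cl}(T)=Z_{xy}$. A base node fails (F2a), so it is an ancestor of $T$. □

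Every model of $\delta$ thus satisfies the following *clauses*, each of the form $z\Rightarrow H$:

- $p\Rightarrow\{v\}$ for each edge $p\to v$ of $\delta$;
- $z\Rightarrow\{x,y\}$ for each $z\notin V_0$ in the base of $Z_{xy}$.

The members of $H$ are the *heads* of the clause. A head $h$ is *live* if $z\preceq h$, that is, if Rule 1 does not exclude it.

> **Rule 3.** Suppose $w\in R\subseteq V$, and every $z\in R\setminus\{w\}$ has a clause whose live heads all lie in $R$. For all these $z$, infer $z\Rightarrow w$, and hence $w\not\Rightarrow z$.

Rule 3 is sound in every model of $\delta$. Each node of $R\setminus\{w\}$ causes another node of $R$, and by acyclicity a sequence of such steps must reach $w$. The case $R=\{z,w\}$ is analogous to the second rule of [1].

## 5 Arrowheads under arbitrary determinism

**Theorem 1.** Consider a system that satisfies (F1) and (F2). For $w\in V$, let $N(w)$ be the set of $x$ for which Rules 1 and 2 derive $w\not\Rightarrow x$. Among all systems that satisfy (F1) and (F2) and have the same independence model:

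1. in none does $w$ cause a member of $N(w)$;
2. in one, $w$ causes every member of $V\setminus(N(w)\cup\{w\})$;
3. in one, no observed variable causes another.

If selection is allowed, $w\not\Rightarrow S$ holds in all of them iff Rule 1 derives it.

*Proof.* Part 1 follows from Lemmas 1 and 2. For part 3, give every observed node a childless exact copy and observe only the copies.

For the last statement, suppose $w$ bridges nothing, and give it a selection child that ignores its value. This creates open walks only between nodes that were both d-connected to $w$. Such observed nodes were already dependent, so (F1) persists.

For part 2, put $N=N(w)$ and $U=V\setminus N$. Note that $w\in U$.

*Construction.* Take two independent replicas of the system, and let every node $v$ carry the pair $(v_1,v_2)$. Select on both replicas, and make all nodes of $V$ latent. Add the following derived nodes, whose parents are the nodes used to compute them:

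- $w'=w$;
- $m$, the first coordinate of $w'$;
- $v'=(v,m)$ for $v\in U\setminus\{w\}$;
- $v'=v$ for $v\in N$.

Observe the primed nodes. Then $w'\to m\to v'$ for all $v\in U\setminus\{w\}$, as required. We check the assumptions and the independence model for an arbitrary conditioning set $Z'$.

*Functional dependencies.* An old node is determined by $Z'$ iff it lies in $\det(Z)$, because $m$ says nothing about the second replica. The node $m$ is determined iff $w\in\mathrm{cl}(Z)$ or $Z$ meets $U$. By Rule 2, one of these holds whenever $\mathrm{cl}(Z)$ meets $U$.

Hence $v'$ is determined iff $v\in\mathrm{cl}(Z)$, and in that case so are its parents. The node $m$ satisfies (F2a) if $w\in\mathrm{cl}(Z)$, and (F2b) if it is determined otherwise. Old nodes inherit (F2) through the edges $v\to v'$. Thus (F2) holds and the closure is unchanged.

*Independencies.* If $x'\perp y'\mid Z'$, then $x\perp y\mid Z$, as the second replica shows. Conversely, suppose $x\perp y\mid Z$ with $x,y\notin\mathrm{cl}(Z)$. It suffices to show that $\det(Z')\cup S$ d-separates $x'$ and $y'$, since this gives both the independence and (F1).

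Suppose an open walk joins them. No primed node is a collider on it, because its parents would be conditioned on as well. In particular, $w'$ is the only primed node that can be interior. The walk must visit $m$, for otherwise it yields an open walk between $x$ and $y$ in the old graph.

Suppose first that $m$ is conditioned on. It occurs as $w'\to m\leftarrow w'$, so $w\notin\mathrm{cl}(Z)$ and $Z$ meets $U$. The initial and final parts of the walk show that $w$ is dependent on both $x$ and $y$ given $Z$. So $w$ bridges $x\perp y\mid Z$. No member of $Z$ does, and Rule 1 gives $Z\subseteq N$, a contradiction.

Otherwise $Z\subseteq N$ and $w\notin\mathrm{cl}(Z)$. Since $m$ is a noncollider, one endpoint is its child; say $x\in U$. Rule 2 forces $w\not\perp x\mid Z$. Rule 1 then forces $w\perp y\mid Z$, and Rule 2 gives $y\in N$. After its last visit to $m$, the walk must therefore pass through $w'$ and $w$, and then reach $y$ within the old graph. This contradicts $w\perp y\mid Z$. □

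In the Y-structure $a\to x\leftarrow b$, $x\to y$, the arrowheads at $x$ survive arbitrary determinism. The arrowhead at $y$ does not, because the observed $x$ might record both a hidden cause of $y$ and a part of $y$ itself.

## 6 Arrowheads under observed determinism

**Theorem 2.** Let $\delta$ be a derivation that has a model. For $w\notin V_0$, let $N_\delta(w)$ be the set of $x$ for which Rules 1–3 derive $w\not\Rightarrow x$. Then:

1. $w\not\Rightarrow N_\delta(w)\cup S$ in every model of $\delta$;
2. in one model of $\delta$, $w$ causes every member of $V\setminus(N_\delta(w)\cup\{w\})$.

Every $w\in V_0$ causes selection in some model. Thus the three rules find all invariant arrowheads.

*Proof sketch.* Soundness was shown in Section 4. For completeness, we order each block and add to a model every edge that this order permits without changing the independencies. In the resulting graph, two consecutive nodes can be exchanged unless a clause forbids it. Such exchanges move $w$ as early as Rule 3 allows, and Rule 2 accounts for its remaining non-descendants. The full proof follows the lemmas below.

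A *ranking* is a partial order $\le$ obtained from $\preceq$ by ordering each block linearly. It is *admissible* if every clause $z\Rightarrow H$ has a head $h>z$. A DAG *follows* the ranking if its observed ancestors of $S$ lie in $V_0$, and $u\Rightarrow v$ implies $u<v$ for all $u,v\in V$. By Section 4, every model follows some ranking, and any ranking that it follows is admissible.

Put $A_v=\{u:u<v\}$. An *initial set* is a downward closed set that contains $V_0$. Initial sets are ancestral in every DAG that follows the ranking. For an admissible ranking and an initial set $A$, (F2) gives

$$T\subseteq A,\ \ v\in\mathrm{cl}(T)\setminus A\quad\Longrightarrow\quad v\text{ is derived and }P_v\subseteq\mathrm{cl}(T).\tag{1}$$

For closed $Z$, join two nodes of $A\setminus Z$ if they are dependent given $Z$. The components of this graph are the *$Z$-components* of $A$. A set $K\subseteq A$ is *tied in $A$* if, for every closed $Z$, the set $K\setminus Z$ lies within one $Z$-component.

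**Lemma 5.** Fix a ranking.

1. If $K$ is tied in $A$, so is $\mathrm{cl}(K)\cap A$.
2. If $G$ is a model that follows the ranking and $A$ is initial, every clique of $G^A$ is tied in $A$.
3. Suppose a DAG $H$ follows the ranking and, for every initial $A$, every edge of $H^A$ is tied in $A$. Then $x\perp y\mid Z$, with $Z$ closed and $x,y\notin Z$, implies d-separation by $Z\cup S$ in $H$.

*Proof.* For part 1, let $U$ be the component that contains $K\setminus Z$, taken to be empty if $K\subseteq Z$. A node of $\mathrm{cl}(K)\cap A$ outside $U\cup Z$ would be a function of $U\cup Z$. By composition it would also be independent of $U$ given $Z$. It would therefore be a function of $Z$, contrary to $Z$ being closed.

For part 2, an edge $u-v$ of $G^A$ gives a walk in $G$ whose interior noncolliders are latent and whose colliders lie in $An(A\cup S)$. Let $u,v\notin Z$. Cut the walk at every collider outside $An(Z\cup S)$, and extend both pieces along the same directed path from that collider to $A$. These paths avoid $Z\cup S$. We obtain a sequence in $A\setminus Z$ from $u$ to $v$ in which consecutive nodes are equal or d-connected, and hence dependent.

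For part 3, let $A$ be the smallest initial set that contains $x$, $y$ and $Z$. Suppose $x$ and $y$ share a $Z$-component, and take a shortest chain of dependent pairs $x=a_0,a_1,\dots,a_k=y$. Then $k\ge2$, and $a_1$ bridges $x\perp a_2\mid Z$. So $a_1\notin V_0$, and $a_1\preceq e$ for some $e\in\{x,y\}\cup Z$. But no such $e$ bridges this independence; for $e=y$ this is because $x\perp y\mid Z$.

Hence $x$ and $y$ lie in different components. No edge of $H^A$ joins different components, and moralization finishes the proof. □

**Lemma 6 (normal form).** If some model of $\delta$ follows a ranking, then so does a model with the following properties.

- **(N1)** For $v\notin V_0$, the set $\Pi_v$ of observed parents of $v$ satisfies $\Pi_v=\mathrm{cl}(\Pi_v)\cap A_v$ and $v\perp A_v\mid\Pi_v$.
- **(N2)** Latent nodes are roots with two observed children. Two nodes have one common latent parent if they are incomparable, non-derived and not separable, and have none otherwise.
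- **(N3)** Every node of $V_0$ has a selection child, and the only edges into $V_0$ are those of $\delta$. Each selection node has as its parents one node of $V_0$, or a pair in $V_0$ that is not separable.

*Proof.* Start from a model $G$ that follows the ranking. For $v\notin V_0$, let $K_v$ be the set of neighbours of $v$ in $G^{A_v\cup\{v\}}$. The node $v$ is a sink of the graph being moralized, so $K_v\cup\{v\}$ is a clique. Moralization and Lemma 3 give $v\perp A_v\mid K_v$. If $v$ is derived, then $K_v=Pa(v)$.

Put $\Pi_v=\mathrm{cl}(K_v)\cap A_v$. Form $H$ by adding all missing edges from each $\Pi_v$ into $v$, and a selection child for each node of $V_0$. Then $H$ follows the ranking, satisfies condition 1 of Definition 1, and retains all open walks of $G$.

To see that $H$ is a model, take an initial set $A$. An edge of $H^A$ that is not in $G^A$ arises in one of two ways.

- Both endpoints lie in some $\Pi_v\cup\{v\}$, and so in the closure of the clique $K_v\cup\{v\}$.
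- Both endpoints are adjacent to one component $\Lambda$ of the moral graph restricted to latent nodes. These components are the same in $G$ and $H$. The old observed neighbours of $\Lambda$ form a clique $K$ of $G^A$. Each new one lies in $\mathrm{cl}(K_v)$ for a node $v$ with a parent in $\Lambda$. All latent parents of $v$ then lie in $\Lambda$, so $K_v\subseteq K$. Both endpoints therefore lie in $\mathrm{cl}(K)$.

In both cases the edge is tied, as are the old edges. By Lemma 5, $H$ is a model.

Now take the MAG of $H$. If $v\notin V_0$ and $u\in A_v\setminus\Pi_v$, then $u$ and $v$ are nonadjacent. Indeed, for non-derived $v$ the closed set $\mathrm{cl}(K_v)$ excludes both nodes by (1), and separates them. A derived $v\notin V_0$ is d-separated by $Pa(v)\cup S$ from all its other non-descendants, so it has no bidirected edges either.

Convert this MAG to a DAG as in Section 2.1. Add a selection child for each node of $V_0$, and restore the edges of $\delta$ within $V_0$. This changes no d-separation, because each family $P_v\cup\{v\}$ in $V_0$ is already an undirected clique of the MAG.

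The result is a model, and satisfies (N1) and (N3). For (N2), note that nonadjacent, incomparable, non-derived nodes $u,v$ are separated by a subset of $A_u\cup A_v$. By (1), the closure of this subset excludes both. □

**Lemma 7 (exchange).** Suppose a model of $\delta$ follows a ranking in which $u<v$ are consecutive in a block outside $V_0$. Suppose every clause of $u$ has a head $h>u$ with $h\ne v$. Then some model of $\delta$ follows the ranking with $u$ and $v$ exchanged.

*Proof.* Take a model in normal form. The only possible directed path from $u$ to $v$ is the edge $u\to v$. If it is absent we are done, so assume it is present.

We first note a consequence of the hypothesis.

> (∗) Suppose $q\in\Pi_u$, or $q$ shares a latent parent with $u$. Then $q$ and $v$ are not separable.

Otherwise $Z_{qv}$ must contain $u$, to block the path from $q$ through $u\to v$. The node $u$ is in its base: if $u$ is derived, then $q\in\mathrm{cl}(P_u)$, so $P_u\not\subseteq Z_{qv}$. This gives the clause $u\Rightarrow\{q,v\}$. Its only head above $u$ is $v$, contrary to the hypothesis.

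Next we show that $\Pi_u\subseteq\Pi_v$. If $v$ is not derived, (N1) and (1) make it separable from every node of $A_v\setminus\Pi_v$, and (∗) gives the inclusion. If $v$ is derived, the hypothesis gives $u\notin P_v$, so $P_v\subseteq A_u$. Since $u\in\mathrm{cl}(P_v)$, (1) shows that $u$ is derived and $P_u\subseteq\mathrm{cl}(P_v)$. The inclusion then follows from (N1).

This leaves two cases.

*Case 1: $u$ is derived.* Delete $u\to v$, which is not an edge of $\delta$. Consider a walk that uses this edge and is open given $Z\cup S$, with $Z$ closed. Since $u\notin Z$, some $p\in P_u$ lies outside $Z$. Replace a segment $q\to u\to v$ by $q\to v$, and any other use of $u\to v$ by $u\leftarrow p\to v$. The walk stays open. So the smaller graph is still a model.

*Case 2: neither node is derived.* We show that $u$ and $v$ have the same other parents.

If $p\in\Pi_v\setminus(\Pi_u\cup\{u\})$, then $u\perp p\mid\Pi_u$. By (N1) and (1), the closure of $\Pi_u$ excludes $u$, $p$ and $v$. Hence $v$ bridges this independence while $u$ does not, which is impossible within a block. Thus $\Pi_v=\Pi_u\cup\{u\}$.

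If $q$ shares a latent parent with $u$, it shares one with $v$, by (∗) and (N2). Suppose $q$ shares one with $v$ but not with $u$. As in the proof of Lemma 6, $u\perp q\mid T$ for some $T\subseteq A_u\cup A_q$. By (1), the closure of $T$ excludes $u$, $q$ and $v$. Again $v$ would bridge an independence that $u$ does not.

So $u$ and $v$ are confounded with the same nodes $q$. For each of these, merge the two latent nodes into one parent $\ell$ of $q$, $u$ and $v$. Open walks remain open. Conversely, a shortest open walk in the merged graph contains no segment $u\leftarrow\ell\to v$. If $u$ is a collider there, the preceding parent of $u$ points directly to $v$; otherwise the edge $u\to v$ is a shortcut. A shortest open walk between observed nodes therefore lifts to the unmerged graph.

The merged graph is thus a model in which $u\to v$ is covered. Reversing this edge completes the proof. □

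**Lemma 8.** If $\delta$ has a model, every admissible ranking is followed by a model of $\delta$.

*Proof.* Start from any ranking that a model follows. In each block outside $V_0$, take the node that is last in the target ranking and move it to the end by consecutive exchanges. Continue with the second last, and so on.

When $u$ is being moved, each of its clauses has a head that comes after $u$ in the target ranking. That head lies in a higher block or is already in its final place. So Lemma 7 applies at every step. Finally, by (N3), the normal form follows every admissible ordering of $V_0$. □

We can now prove the theorem. The proof also shows that Algorithm 1 computes $N_\delta(w)$.

> **Algorithm 1: invariant arrowheads at $w\notin V_0$**
>
> 1. Set $R$ to the block of $w$.
> 2. While some $z\in R\setminus\{w\}$ has a live head outside $R$ in each of its clauses, remove $z$ from $R$.
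> 3. Set $N=\{x:w\not\preceq x\}\cup(R\setminus\{w\})$.
> 4. Close $N$ under Rule 2 and return it.

*Proof of Theorem 2.* Part 1 is soundness, and the statement about $V_0$ follows from (N3).

For part 2, run Algorithm 1. The final set $R$ satisfies the premise of Rule 3, so the output $N$ is contained in $N_\delta(w)$.

Take a ranking that a model follows. In it, $w$ is the last node of $R$, by Rule 3. Reorder the block of $w$ by placing $R$ first, in its old order, and then the removed nodes in reverse order of removal. The new ranking is admissible. A node of $R$ keeps all the heads that were above it. A removed node has, in each clause, a head that lies in a higher block or was removed earlier.

By Lemmas 8 and 6, a model in normal form follows this ranking. We show by induction along the ranking that every non-descendant $x\ne w$ of $w$ lies in $N$.

If $w\not<x$, this is step 3. Otherwise $w\in A_x\setminus\Pi_x$. By (N1), $w\notin\mathrm{cl}(\Pi_x)$ and $w\perp x\mid\Pi_x$. The nodes of $\Pi_x$ are earlier non-descendants of $w$, so they lie in $N$. Rule 2 then puts $x$ in $N$. □

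In Example 1, either of $x,x'$ may be taken as the derived node. Rule 3 shows that the other one causes $y$, and Rule 2 then gives $y\not\Rightarrow\{x,x'\}$. This conclusion is the same for both derivations.

**Example 2.** Assume there is no selection. Let $a\to b\to d\to y$ and $a\to y$, where $d$ is a non-invertible function of $b$. The only nontrivial independence is $b\perp y\mid\{a,d\}$, and nothing bridges it. The clauses are $b\Rightarrow\{d\}$, $d\Rightarrow\{b,y\}$ and $a\Rightarrow\{b,y\}$. Rule 3 shows that $a$, $b$ and $d$ all cause $y$, although latent confounders are allowed. If $d$ is discarded as redundant, no independence remains and none of these conclusions can be drawn.

## 7 Extensions

### 7.1 Functions of unknown direction

The derivation is often known from the definitions of the variables. If it is not, the invariant arrowheads are those common to all derivations that have a model. These derivations can be recognized without searching over graphs.

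Given $\delta$, look for an admissible ranking. Fill each block from the end, always choosing a node each of whose clauses has a head that is already placed or lies in a higher block. This succeeds whenever an admissible ranking exists, because the last unplaced node of such a ranking can always be chosen. If it fails, $\delta$ has no model.

If it succeeds, build a DAG $G_\delta$ as follows.

- A derived $v$ has parents $P_v$ if $v\in V_0$, and $\mathrm{cl}(P_v)\cap A_v$ otherwise.
- A non-derived $v\notin V_0$ has as observed parents a minimal set $T=\mathrm{cl}(T)\cap A_v$ with $v\perp A_v\mid T$.
- Latent parents are assigned by (N2).
- Each node of $V_0$, and each pair in $V_0$ that is not separable, has a selection child.

**Lemma 9.** If $\delta$ has a model, then $G_\delta$ is one.

*Proof.* By Lemmas 8 and 6, a model in normal form follows the chosen ranking. For non-derived $v$, every eligible $T$ contains $\Pi_v$, since a parent outside $\mathrm{cl}(T)$ is dependent on $v$ given $T$. So $T=\Pi_v$. Hence $G_\delta$ differs from the normal form only by selection children of further pairs that are not separable. Such pairs are tied, and Lemma 5 applies. □

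Suppose $k$ variables occur in minimal functional dependencies. By (F2), all edges of a derivation run between these variables. There are thus at most $2^{k^2}$ candidates, whatever the size of $V$.

**Corollary 1.** Under observed determinism with unknown derivation, the following procedure finds exactly the invariant arrowheads. Keep the derivations $\delta$ for which $G_\delta$ exists and is a model, and intersect the outputs of Algorithm 1.

### 7.2 D-separation

D-separation [9] describes functions that can be evaluated but not inverted. This is the case in which (F2a) always holds, and (F1) is then faithfulness to D-separation.

Under observed determinism of this kind, no enumeration is needed. A node $v$ is derived iff $v\in\mathrm{cl}(V\setminus\{v\})$. The set $F_v=\mathrm{cl}(Pa(v))$ is the least set of the form $\mathrm{cl}(T)$ that contains $v$ with $v\notin T$, so it can be read from the data. Put

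$$P_v=\{p\in F_v:\ p\notin\mathrm{cl}(F_v\setminus\{p\})\}.$$

This set is contained in every set that generates $F_v$, and so in $Pa(v)$. It generates $F_v$, because every other member of $F_v$ is derived from parents in $F_v$. All explanations are therefore models of this one derivation.

Conversely, adding parents from $\mathrm{cl}(P_v)$ does not change which nodes can be evaluated from a given set, by induction along a topological order. So all models of this derivation have the required D-separations.

**Corollary 2.** Under faithfulness to D-separation with observed determinism, Rules 1–3 applied to this derivation find all invariant arrowheads.

### 7.3 Linear systems

In a linear Gaussian system, each node is a linear combination of its parents plus independent Gaussian noise. Derived nodes have no noise and at least one parent. All other nodes, including selection nodes, have positive noise variance. A property is *generic* if it holds for almost all parameter values.

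**Lemma 10.** For every DAG and every choice of derived nodes, (F1) and (F2) hold generically.

*Proof.* Here $\det(Z)$ consists of the nodes in the linear span of $Z$. By substitution, expand every node in terms of the non-derived nodes, which are linearly independent.

Suppose $v\in\det(Z)\setminus Z$ fails (F2b). Then $v$ is derived, for otherwise it would not occur in the expansions of $Z$. Its coefficients occur neither in those expansions nor in the expansions of its parents. A generic combination of the parents lies in the span of $Z$ only if each parent does. This proves (F2).

For (F1) we prove the following by induction on the number of nodes. Let $C$ contain every node in its generic span. If sets $U_1,U_2$ outside $C$ are generically uncorrelated given $C$, then they are d-separated by $C$.

Let $v$ be a sink, let $P=Pa(v)\setminus C$, and let $b$ be the vector of coefficients from $P$ to $v$. If $v\notin U_1\cup U_2\cup C$, or if $v\in C$ and $P=\varnothing$, delete $v$. If $v\in U_1$, varying $b$ shows that $P$ is uncorrelated with $U_2$. We then replace $v$ by $P$ and apply induction. The case $v\in U_2$ is symmetric.

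It remains to treat $v\in C$ with $P\ne\varnothing$. Let $\sigma$ denote covariances given $C\setminus\{v\}$, and let $\omega$ be the noise variance of $v$. For $x\in U_1$ and $y\in U_2$ we have, identically in $b$,

$$\sigma_{xy}\,(b^{\top}\sigma_{PP}\,b+\omega)=(\sigma_{xP}\,b)(\sigma_{yP}\,b).$$

If $\sigma_{xy}\ne0$, then $\omega=0$. The positive semidefinite form $\sigma_{PP}$ then vanishes on a hyperplane, so it has rank one. But then $C$ determines $P$, a contradiction.

Hence $\sigma_{U_1U_2}=0$, and either $\sigma_{U_1P}=0$ or $\sigma_{U_2P}=0$; say the latter. By induction, $C\setminus\{v\}$ d-separates $U_1\cup P$ from $U_2$ in the graph without $v$. An open walk from $U_1$ to $U_2$ either avoids $v$ or continues from $P$ after its last visit to $v$. So no such walk exists. □

**Corollary 3.** Let the data come from a generic linear Gaussian system with observed determinism. Then every model of every derivation is the graph of such a system with the same independence model. Hence Theorem 2 and Corollary 1 remain complete when linearity is assumed.

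*Proof.* Give the model generic parameters. The new closure and the old one are both given by linear span. In both, by (F2), a node $v$ lies in the closure of a set $T$ of earlier nodes iff $v$ is derived and $Pa(v)$ lies in that closure. By induction along a topological order, the two rank functions on $V$ agree, and so do the closures. Lemma 10 and Definition 1 then give the same independencies. □

## 8 Conclusion

Arrowhead completeness does not require the absence of deterministic relations. Two rules give all identifiable absences of causal influence when determinism may occur anywhere. A third gives the additional ones that become identifiable when determinism is observed. Both results allow latent confounders and selection bias.

As for FCI, completeness refers to the independence model, and other features of a distribution may reveal more. For general nonlinear functions, Theorem 2 provides graphs that fit this model, whereas Theorem 1 and Corollary 3 provide distributions as well. We have not shown that Rule 3 finds every definite causal relation.

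Two questions of efficiency remain. Rule 3 uses a single minimal independence per pair, but Rules 1 and 2 may inspect exponentially many statements, and we do not know whether a short list suffices. We also do not know whether the enumeration in Corollary 1 can be avoided for linear systems.
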